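# On Tuning the $c\mu$ Rule in Parallel Server Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a parallel server network, the $c\mu$ rule can be unstable at arrival rates inside the capacity region. We ask how much of that region is recovered when the vector $c$ is treated as a design parameter.

When the arrival rates are known, we show that in any generic network with $U$ queues, a suitable $c$ gives geometric ergodicity at any load below the fraction $U/(2U-1)$ of capacity. When the rule is run as a static priority rule, this constant is exact for every $U$. The guarantee also holds when the rule is run as a maximum weight matching. For that version, and for arbitrary static priority rules, no fraction above $2/3$ can be guaranteed for all $U$.

When the arrival rates are unknown, we show that a single $c$ stabilizes the entire capacity region scaled by $1/\sqrt{2U}$. The order $U^{-1/2}$ is optimal for both versions of the rule.

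## 1. Introduction.

Consider a discrete-time network with $U$ queues and $K$ servers. Queue $i$ receives Bernoulli arrivals at rate $\lambda_i$, and a job of queue $i$ that is assigned to server $j$ completes in the current slot with probability $\mu_{ij}$. The $c\mu$ rule attaches the weight $c_i\mu_{ij}$ to the link $(i,j)$ and favors heavy links. It uses no thresholds or randomization, and its weights never change.

Krishnasamy, Arapostathis, Johari and Shakkottai [7] show that this rule can be learned with constant regret, provided that its busy periods have exponential tails. They also show that this proviso matters. With two queues and two servers, the rule may be unstable inside the capacity region. With two queues and three servers, there are feasible arrival rates at which *no* static priority rule is stable [7, Appendix A].

These examples fail for different reasons. In the first, the vector $c$ is badly chosen, whereas in the second no priority order helps. This suggests treating $c$ as a tuning parameter and measuring the loss that remains. *What fraction of the capacity region can a well tuned $c\mu$ rule always stabilize?*

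It is not obvious that this fraction stays positive as the network grows. The $U$ numbers $c_i$ must set the priorities at all $K$ servers. They cannot switch off a wasteful link, and they cannot stop a queue from preferring its fastest server. Losses might also compound as each queue pushes the next onto worse servers.

Our answer has three parts, according to what $c$ may depend on.

1. **Given costs.** If $c$ is fixed in advance, no positive fraction can be guaranteed, even with two queues. We then give an explicit condition on $(\lambda,\mu,c)$ that implies geometric ergodicity. Both tuning results rest on this condition.

2. **Tuning with known arrival rates.** If $c$ may depend on $\lambda$ and $\mu$, the fraction $U/(2U-1)$ is always attainable. In particular, half of the capacity region is attainable in networks of any size. The vector $c$ is found by solving one linear program and making one pass through a forest. For the static priority version of the rule, we prove a matching upper bound for every $U$.

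3. **Tuning with unknown arrival rates.** If $c$ may depend only on $\mu$, the best guaranteed fraction lies between $1/\sqrt{2U}$ and $5/\lfloor\sqrt U\rfloor$.

One constant is left undetermined in the second part. For the maximum weight version, and for general static priority rules, we show that the best fraction valid for all $U$ lies in $[1/2,2/3]$. For the maximum weight version it equals $2/3$ on networks with a single shared server.

### 1.1. Related work.

Harrison [5] observed that the $c\mu$ rule can be unstable with parallel servers. The usual remedies make priorities depend on queue lengths, through thresholds [2] or strictly convex costs [10]. Exact stability conditions under static priorities are known for the N-model [15] and for hierarchical rules [7, Appendix A]. The latter conditions, like those for monotone systems in [4, 14], certify queues one at a time using stationary distributions of subsystems. We borrow the idea of certifying queues in sequence, but our condition involves only model primitives. The explicit condition in [7, Section 4.2] uses one linear Lyapunov function. For $U$ disjoint single server queues it reads $\sum_i\lambda_i/\mu_{ii}<1$, so it cannot certify a worst-case fraction above $1/U$.

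The closest positive result is that of Stolyar and Yudovina [13]. Their leaf activity priority policy is stable at any fixed subcritical load once all server pools are large enough. That policy is confined to the tree of basic activities and orders each queue's servers freely. We consider a fixed network with arbitrary rates and choose only $c$. Guarantees for well chosen static priorities are also known in other models, including wireless maximal scheduling [9] and dynamic matching with abandonment [1].

The dual prices and the forest of basic activities that we use are standard [6]. Rounding a fractional assignment along a forest goes back to Lenstra, Shmoys and Tardos [8], and Shchepin and Vakhania [12] sharpened their factor $2$ to $2-1/m$ for $m$ machines. There, the loss comes from indivisible jobs. Here servers remain shared, and what must be rounded is a set of time shares into a set of rankings. The square root in our third result comes from a balance similar to that in the price of fairness [3]. We know of no earlier constant-fraction throughput guarantee for the $c\mu$ rule in general networks.

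### 1.2. Organization of the paper.

Section 2 sets up the model. Section 3 treats given costs, and Sections 4 and 5 treat tuning with known and unknown arrival rates. Two drift lemmas are proved in Appendix A, and networks with one shared server are analyzed in Appendix B.

## 2. Problem Setting.

### 2.1. The network and its capacity region.

Let $\mu\in[0,1]^{U\times K}$ and $\lambda\in[0,1)^U$. A *link* is a pair $(i,j)$ with $\mu_{ij}>0$. Every queue and every server has at least one link, and a server with only one link is *private*.

In each slot, a rule selects a set of links as a function of the queue lengths $Q(t)$. Each server is used at most once, and queue $i$ is used at most $Q_i(t)$ times. Each selected link $(i,j)$ removes a job with probability $\mu_{ij}$. Then queue $i$ receives a job with probability $\lambda_i$. All these trials are independent. We write $P$ for the transition kernel, $\Delta V=PV-V$ for the drift of a function $V$, and $R_i(q)$ for the total service rate given to queue $i$ in state $q$.

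An *allocation* is a nonnegative vector $x$, indexed by links, with $\sum_i x_{ij}\le1$ for every $j$. Put $u_i(x)=\sum_j\mu_{ij}x_{ij}$. The capacity region is
$$\mathscr C(\mu)=\{\lambda\in\mathbb R_+^U:\ \lambda<u(x)\text{ for some allocation }x\},$$
where vector inequalities are componentwise.

**Definition 2.1.** A rule *stabilizes* $\lambda$ if there are constants $\epsilon,C>0$ and $\rho<1$, a finite set $\mathscr B$, and a function $\mathscr V$ such that
$$e^{\epsilon\|q\|_1}\le\mathscr V(q)\le Ce^{C\|q\|_1},\qquad P\mathscr V\le\rho\mathscr V+C\mathbf 1_{\mathscr B}.$$
It *fails* at $\lambda$ if the chain has no stationary distribution.

Every rule below serves some job whenever the network is nonempty. Hence the state $0$ is accessible from every state and is aperiodic. A stabilized chain is therefore geometrically ergodic, with exponential moments for its stationary queue lengths and its busy periods [11, Chapter 15]. Our positive results prove stabilization and our negative results prove failure, so they apply to any intermediate notion of stability.

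Every stationary distribution $\pi$ satisfies
$$\pi(R_i)=\lambda_i. \tag{1}$$
To see this, integrate $\Delta(q_i\wedge n)$ against $\pi$ and let $n\to\infty$ by bounded convergence.

### 2.2. The $c\mu$ rule.

Let $c>0$ and $w_{ij}=c_i\mu_{ij}$. We always require the weights of the links at any one server to be distinct. For links $(k,j)$ and $(i,j)$, we say that $k$ *outranks* $i$ at $j$, written $k\succ_j i$, if $w_{kj}>w_{ij}$.

A *static priority rule* scans the links in a fixed order. It selects a link if the server is free and the queue has an unassigned job. The $c\mu$ rule has two inequivalent versions, both of which appear in [7].

- The *priority form* is the static priority rule that scans links by decreasing weight, with any remaining ties resolved in a fixed order.
- The *matching form* selects a feasible set of links of maximum total weight.

**Observation 2.2.** *Under either form, if $Q_i>K$, then every server $j$ linked to $i$ serves either $i$ or a queue $k\succ_j i$.*

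Indeed, queue $i$ has an unassigned job. The priority form therefore skips $(i,j)$ only if $j$ is already taken. In the matching form, a violation would let us increase the total weight by reassigning $j$ to $i$.

We call $\mu$ *generic* if, around every cycle of links, the product of the rates of the even links differs from that of the odd links. This holds for every forest, and for almost every choice of rates on any graph. Remark 5.3 covers the remaining matrices.

## 3. Stability of the $c\mu$ Rule with Given Costs.

### 3.1. Instability at arbitrarily light load.

A queue with many slow servers is rarely short, because it needs many jobs to keep them busy. The following lemma, proved in Appendix A, quantifies this.

**Lemma 3.1.** *Let $I\subset[U]$, $Z=\sum_{i\in I}Q_i$, $\Lambda=\sum_{i\in I}\lambda_i>0$ and $\kappa\in(0,1)$. Suppose that $\sum_{i\in I}R_i$ is at most $1$ in every state, and at most $\kappa\Lambda$ when $Z<L$. Then every stationary distribution satisfies*
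$$\pi(Z\le z)\le C\kappa^{(L-z)/2}\qquad\text{for all }z\ge0,$$
*where $C$ depends only on $\Lambda$ and $\kappa$.*

**Proposition 3.2.** *Let $U=2$. For every $c>0$ and $\theta\in(0,1]$, there are $\mu$ and $\lambda\in\theta\mathscr C(\mu)$ at which both forms fail.*

*Proof.* Assume $c_1\ge c_2$ and put $m=\theta/5$. One server has rate $m$ for queue 1 and rate $m/2$ for queue 2. Queue 1 also has $N>2/m$ private servers, with distinct rates that are at most $1/N$ and sum to $1/2$. Then $\lambda=(2m,\theta m/4)$ lies in $\theta\mathscr C(\mu)$.

Since $c_1(m-1/N)>c_2m/2$, either form serves queue 2 only when $Q_1=0$. Also, $R_1\le\frac34\lambda_1$ when $Q_1<mN/2$. For large $N$, Lemma 3.1 gives $\pi(R_2)\le\pi(Q_1=0)<\lambda_2$, contradicting (1). ∎

### 3.2. An explicit condition for geometric ergodicity.

In the long run, queue $k$ cannot occupy server $j$ for more than a fraction $\lambda_k/\mu_{kj}$ of the time. A conservative estimate of the time left for the link $(i,j)$ is therefore
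$$a_{ij}=\Bigl(1-\sum_{k\succ_j i}\frac{\lambda_k}{\mu_{kj}}\Bigr)^+.$$
We show that it suffices for each queue to be covered by these leftovers. Some queues may instead be protected by having a large weight. Put $M_i=\sum_j\mu_{ij}$.

**Theorem 3.3.** *Partition the queues into sets $\mathcal A$ and $\mathcal B$, either of which may be empty. For $i\in\mathcal A$, let $J(i)$ be the set of servers linked to $i$ at which no member of $\mathcal B$ outranks $i$. Suppose that*
$$\lambda_i<\sum_{j\in J(i)}\mu_{ij}a_{ij}\qquad\text{for all }i\in\mathcal A, \tag{2}$$
$$c\cdot\lambda<c_iM_i\qquad\text{for all }i\in\mathcal B. \tag{3}$$
*Then both forms of the $c\mu$ rule stabilize $\lambda$.*

The proof combines several Lyapunov functions by means of the next lemma, also proved in Appendix A.

**Lemma 3.4.** *Let $B_1,\dots,B_H$ partition $[U]$. Let $V_h\ge0$ be a Lipschitz function that depends only on the queues in $B_1\cup\dots\cup B_h$. Suppose that, for some $\epsilon>0$ and every $h$, we have $V_h(q)\ge\epsilon\sum_{i\in B_h}q_i$ for all $q$, and $\Delta V_h(q)\le-\epsilon$ whenever $\max_{i\in B_h}q_i>K$. Then the rule stabilizes $\lambda$.*

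*Proof of Theorem 3.3.* For $i\in I\subset\mathcal A$, let $J(i,I)$ consist of those $j\in J(i)$ with $a_{ij}>0$ at which no member of $I$ outranks $i$. Put
$$r_i(I)=\sum_{j\in J(i,I)}\mu_{ij}a_{ij}.$$

We claim that every nonempty $I\subset\mathcal A$ contains a queue $k$ with $r_k(I)>\lambda_k$. Take any $i\in I$. If $r_i(I)\le\lambda_i$, then by (2) there is a server $j\in J(i)\setminus J(i,I)$ with $a_{ij}>0$. Let $k$ be the highest ranked member of $I$ at $j$. Then $k\succ_j i$, so $j\in J(k)$ and $a_{kj}\ge a_{ij}+\lambda_k/\mu_{kj}$. Hence $j\in J(k,I)$ and $r_k(I)\ge\mu_{kj}a_{kj}>\lambda_k$, which proves the claim.

Applying the claim repeatedly, label $\mathcal A=\{1,\dots,p\}$ so that $r_i(\{i,\dots,p\})>\lambda_i$ for each $i$. Put $J_i=J(i,\{i,\dots,p\})$ and
$$V_i(q)=q_i+\sum_{j\in J_i}\sum_{k\succ_j i}\frac{\mu_{ij}}{\mu_{kj}}\,q_k.$$
This function depends only on $q_1,\dots,q_i$. If $q_i>K$, then by Observation 2.2 each server $j\in J_i$ reduces $V_i$ at rate at least $\mu_{ij}$, whichever queue it serves. Thus
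$$\Delta V_i\le\lambda_i-\sum_{j\in J_i}\mu_{ij}\Bigl(1-\sum_{k\succ_j i}\frac{\lambda_k}{\mu_{kj}}\Bigr)=\lambda_i-r_i(\{i,\dots,p\})<0.$$

If $\mathcal B\ne\emptyset$, let $V_{p+1}(q)=c\cdot q$. When $q_i>K$ for some $i\in\mathcal B$, each server $j$ linked to $i$ works on a link of weight at least $c_i\mu_{ij}$. Hence $\Delta V_{p+1}\le c\cdot\lambda-c_iM_i<0$. Now apply Lemma 3.4 to the blocks $\{1\},\dots,\{p\},\mathcal B$. ∎

## 4. Tuning the $c\mu$ Rule—Known Arrival Rates.

### 4.1. The guaranteed fraction.

Write $\theta_n=n/(2n-1)$. This sequence decreases from $1$ to $1/2$.

**Theorem 4.1.** *Let $\mu$ be generic, and let $n=\max\{1,\min(U,K-1)\}$. For every $\lambda\in\theta_n\mathscr C(\mu)$, there is a vector $c$ with which both forms of the $c\mu$ rule stabilize $\lambda$. In particular, this holds for every $\lambda\in\frac{U}{2U-1}\mathscr C(\mu)$.*

With two servers, tuning thus recovers the whole capacity region, for any number of queues. The $2\times3$ example in [7] is therefore as small as possible.

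The idea of the proof is as follows. The dual prices of an efficient allocation create ties on all the links that the allocation uses. Perturbing the prices lets us break these ties as we wish, so the task is to replace time shares by rankings. A queue ranked first at a server may take more than its share, while a queue ranked last may get less than its share. We show that one of these two choices is always affordable, and that the resulting losses add without compounding.

Given $y>0$, call a link $(i,j)$ *tight* if $y_i\mu_{ij}=\max_k y_k\mu_{kj}$. An allocation that maximizes $y\cdot u(x)$ is supported on tight links.

**Lemma 4.2.** *Let $\mu$ be generic and $y>0$. Then the tight links form a forest. Moreover, prescribe at each server any ranking of its tight neighbors. There are vectors $c$, arbitrarily close to $y$, under which every server ranks its tight neighbors first and in the prescribed order.*

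*Proof.* On a cycle of tight links, the two links at each server have equal values of $y_i\mu_{ij}$. Multiplying these equalities cancels the $y_i$ and contradicts genericity.

Root each tree at a queue. We assign numbers $\xi_i$ to the queues, starting from the roots. When we reach a server, only its parent queue has a number. We can therefore number its children so that $\xi$ strictly decreases along the prescribed ranking. For small $\epsilon>0$, the vector $c_i=y_ie^{\epsilon\xi_i}$ satisfies all the required strict inequalities. A further small perturbation removes any ties among the other links. ∎

The next lemma is the main step. Given a forest $F$ of links, call a queue *split* if it has at least two links in $F$.

**Lemma 4.3.** *Let $x$ be an allocation supported on a forest $F$. Let $\lambda^*>0$ satisfy $u(x)\ge\lambda^*$ and*
$$\sum_{i\text{ split}}\Bigl(2-\frac{u_i(x)}{\lambda_i^*}\Bigr)^+\le1.$$
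*Then the $F$-neighbors of each server can be ranked so that, for every queue $i$,*
$$\sum_{j:(i,j)\in F}\mu_{ij}\Bigl(1-\sum_{k\succ_j i}\frac{\lambda_k^*}{\mu_{kj}}\Bigr)^+\ge\lambda_i^*. \tag{4}$$

*Proof.* Put $s_{ij}=\lambda_i^*/\mu_{ij}$. We rank one server at a time. Ranking server $j$ gives each neighbor $i$ the *credit*
$$\frac1{s_{ij}}\Bigl(1-\sum_{k\succ_j i}s_{kj}\Bigr)^+.$$
Inequality (4) says that the total credit of $i$ is at least $1$.

Let $b_i$ be the credit collected so far, and call $i$ *active* while $b_i<1$. Inactive queues go to the bottom of all later rankings, where they do not affect the active ones.

Each split queue carries a *deficit* $d_i\ge0$, initially $(2-u_i(x)/\lambda_i^*)^+$. Unsplit queues have $d_i=0$. We maintain the invariant
$$b_i+\sum_{j\text{ unranked}}\frac{x_{ij}}{s_{ij}}\ge2-d_i\ \text{ for each active split }i,\qquad\sum_{i\text{ active}}d_i\le1, \tag{5}$$
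where the first sum runs over the $F$-neighbors of $i$. By (5), no split queue is active once all servers are ranked. We will also ensure that each unsplit queue becomes inactive when its only server $j$ is ranked. Note that such a queue has $x_{ij}\ge s_{ij}$.

*Choosing a server.* Consider the subforest induced by the active queues and the unranked servers. Root one of its trees at a server, and let $j$ be a deepest server in that tree. At most one active neighbor of $j$ has another unranked server. We drop the index $j$ from now on.

If all active neighbors of $j$ are unsplit, their values $s_l$ sum to at most $\sum_l x_l\le1$. Any ranking then gives each of them credit at least $1$.

Otherwise, choose an active split neighbor $i$, taking the one with another unranked server if there is one. Let $\mathcal L$ be the set of the other active neighbors. For $l\in\mathcal L$,
$$x_l\ge s_l(1-d_lb_l). \tag{6}$$
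This is clear if $l$ is unsplit. If $l$ is split, (5) gives $x_l/s_l\ge2-d_l-b_l$, and (6) follows from $(1-d_l)(1-b_l)\ge0$.

Define
$$W=\sum_{l\in\mathcal L}s_l,\qquad D=\sum_{l\in\mathcal L}d_l,\qquad\sigma=\max_{l\in\mathcal L}b_ls_l,\qquad G=1-W+\sigma,$$
with $\sigma=0$ if $\mathcal L$ is empty. Since $D\le1$ and $\sigma\le W$, inequality (6) yields
$$0\le x_i\le1-W+D\sigma\le G\le1. \tag{7}$$

Order $\mathcal L$ so that a queue $l^*$ attaining $\sigma$ comes last. Suppose that a load $t\in[0,G]$ is ranked above $\mathcal L$. The time left for $l^*$ is then
$$1-t-(W-s_{l^*})\ge s_{l^*}-\sigma=(1-b_{l^*})s_{l^*}\ge0,$$
so $l^*$ reaches total credit $1$. The time left for any other $l\in\mathcal L$ exceeds this quantity by at least $s_l$, so $l$ also reaches credit $1$. Thus all of $\mathcal L$ becomes inactive. It remains to place $i$.

*Case 1: $s_i\le G$.* Rank $i$ first, so that $t=s_i$. Queue $i$ receives credit $1/s_i\ge1$ and becomes inactive. Invariant (5) is preserved.

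*Case 2: $s_i>G$.* Rank $i$ directly below $\mathcal L$, so that $t=0$. On the left side of (5), the term $x_i/s_i$ is replaced by the credit $(1-W)^+/s_i$. By (7) and $D\le1$,
$$x_i-(1-W)^+\le D\sigma-(W-1)^+\le D\bigl(\sigma-(W-1)^+\bigr)\le DG\le Ds_i.$$
The left side of (5) therefore drops by at most $D$. Replace $d_i$ by $d_i+D$. Since the queues of $\mathcal L$ are now inactive, the sum of the active deficits does not increase, and (5) is preserved. ∎

*Proof of Theorem 4.1.* Choose $\lambda^*>\lambda$ with $\lambda^*/\theta_n\in\mathscr C(\mu)$. Let $x$ maximize $\sum_iu_i(x)$ over the allocations with $u(x)\ge\lambda^*/\theta_n$. By linear programming duality, $x$ maximizes $y\cdot u$ over all allocations, for some $y\ge\mathbf 1$. Hence $x$ is supported on the forest $F$ of links that are tight for $y$.

Suppose $F$ has $p$ split queues. Together with the $K$ servers, they span a forest with at least $2p$ edges. Thus $2p\le p+K-1$, and so $p\le n$. Each split queue has deficit at most $2-1/\theta_n=1/n$, so Lemma 4.3 applies.

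Realize the resulting rankings by a vector $c$, using Lemma 4.2. At a tight link, a queue is then outranked only by tight neighbors. Since $\lambda<\lambda^*$, inequality (4) implies (2) with $\mathcal A=[U]$. Theorem 3.3 completes the proof. ∎

### 4.2. Sharpness.

Under the priority form, a highly ranked queue takes a fast shared server even while its own servers are idle. This accounts for the entire loss in Theorem 4.1.

**Theorem 4.4.** *For every $U\ge2$ and $\theta>U/(2U-1)$, there are a generic $\mu$ with $U$ queues and a vector $\lambda\in\theta\mathscr C(\mu)$ at which the priority form fails for every $c$.*

*Proof.* Choose $\epsilon\in(0,1)$ with $1/\theta<2-1/U-2\epsilon$. Give every queue the arrival rate $\ell=1/(2U)$. One shared server has rate $m=(U-1-\epsilon)\ell$ for every queue. Each queue also has $N>1/m$ private servers, with distinct rates that are at most $1/N$ and sum to $(1-\epsilon)\ell$. The network is a tree. Dividing the shared server equally gives
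$$u_i=(1-\epsilon)\ell+m/U\ge(2-1/U-2\epsilon)\ell>\ell/\theta,$$
so $\lambda\in\theta\mathscr C(\mu)$.

Given $c$, label the queues so that $c_U$ is smallest, and put $Z=\sum_{i<U}Q_i$. Each queue's shared link is scanned before its private links. Hence queue $U$ gets the shared server only when $Z=0$.

The first $U-1$ queues have total arrival rate $(U-1)\ell$. Their total service rate is at most $\min\{1,m+Z/N\}$, and hence at most $(U-1-\epsilon/2)\ell$ when $Z<\epsilon\ell N/2$. By Lemma 3.1, we can choose $N$, independently of $c$, so that any stationary distribution has $\pi(Z=0)<\epsilon\ell$. Then
$$\pi(R_U)\le(1-\epsilon)\ell+\pi(Z=0)<\ell,$$
contradicting (1). ∎

### 4.3. The matching form and other static priority rules.

The preceding example does not apply to the matching form. When the weights at the shared server are nearly equal, that form gives the server to a queue whose private servers are full, if there is one. This reduces the waste but does not remove it.

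**Theorem 4.5.** *Consider networks in which all servers but one are private.*

*(a) For every $\lambda\in\frac23\mathscr C(\mu)$, there is a vector $c$ with which the matching form stabilizes $\lambda$.*

*(b) For every $\theta>2/3$, there are such a network and a vector $\lambda\in\theta\mathscr C(\mu)$ at which the matching form fails for every $c$, and every static priority rule fails.*

The proof is in Appendix B. On this class of networks, the best fraction valid for all $U$ is thus exactly $1/2$ for the priority form and exactly $2/3$ for the matching form. We do not know whether (a) extends to all networks.

## 5. Tuning the $c\mu$ Rule—Unknown Arrival Rates.

### 5.1. One cost vector for the whole region.

The vector $c$ in Theorem 4.1 depends on $\lambda$. We now require a single $c$ to work throughout $\theta\mathscr C(\mu)$.

**Theorem 5.1.** *Let $\mu$ be generic and $\theta=1/\sqrt{2U}$. There is a vector $c$, depending only on $\mu$, with which both forms of the $c\mu$ rule stabilize every $\lambda\in\theta\mathscr C(\mu)$.*

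A queue can be protected in two ways. We can reserve enough service for the largest arrival rate it may have, or we can make its weight so large that the other traffic cannot displace it. A concave program decides which protection each queue receives.

*Proof.* Put $\zeta=(2-1/U)\theta<1$ and $z_i(x)=u_i(x)/M_i\in[0,1]$. Let
$$f(z)=\min\{z,\ \zeta+\zeta(z-\zeta)\},$$
which has slope $1$ below $\zeta$ and slope $\zeta$ above it. Let $x$ maximize $\sum_if(z_i(x))$ over all allocations.

By the optimality conditions for concave programs, there are supergradients $g_i\in[\zeta,1]$ of $f$ at $z_i(x)$ such that $x$ also maximizes $\sum_ig_iz_i$. Put $y_i=g_i/M_i$, and let $\Phi(y)=\max_{x'}y\cdot u(x')$. For each $i$, either $z_i(x)\le\zeta$ or $g_i=\zeta$. Therefore
$$\theta\,\Phi(y)=\theta\sum_ig_iz_i(x)\le\theta U\zeta=1-\frac1{2U}. \tag{8}$$

Let $\mathcal A=\{i:z_i(x)\ge\zeta\}$, and let $\mathcal B$ be its complement. For $i\in\mathcal A$, put $\lambda_i^*=\theta M_i$, so that $u_i(x)/\lambda_i^*\ge2-1/U$. Apply Lemma 4.3 to the queues in $\mathcal A$ and their tight links. At each server, rank the tight neighbors in $\mathcal B$ below those in $\mathcal A$.

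For $i\in\mathcal B$ we have $y_iM_i=g_i=1$. By (8), the continuity of $\Phi$, and Lemma 4.2, we can realize these rankings by a vector $c$ such that $\theta\Phi(c)<c_iM_i$ for all $i\in\mathcal B$.

Now take any $\lambda\in\theta\mathscr C(\mu)$. Then $\lambda_i<\theta M_i$ for all $i$, so (4) implies (2). Also $c\cdot\lambda\le\theta\Phi(c)$, which gives (3). Theorem 3.3 applies. ∎

### 5.2. The order $U^{-1/2}$ is optimal.

Whatever $c$ is, some queue has the least cost. We build a network in which any one queue can be crowded out by about $\sqrt U$ others, all of which could have been served elsewhere.

**Theorem 5.2.** *For every $U$, there is a generic $\mu$ with $U$ queues and the following property. For every $c$ and every $\theta>5/\lfloor\sqrt U\rfloor$, both forms fail at some $\lambda\in\theta\mathscr C(\mu)$.*

*Proof.* Let $r=\lfloor\sqrt U\rfloor$ and $\beta=1/(5r+5)$. Index $r^2$ of the queues by pairs $(a,b)\in[r]^2$. Any further queues get one private server each and play no role.

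There are $r^2$ pools of $N$ servers, also indexed by $[r]^2$. Queue $(a,b)$ has *fast* links to the servers of its own pool $(a,b)$. It has *slow* links to the servers of the pools $(b,1),\dots,(b,r)$, other than its own pool. Fast rates lie in $[2.5\beta/N,3\beta/N]$ and slow rates lie in $[\beta/N,1.1\beta/N]$. Choose these rates distinct and generic. Each of these queues has total service rate at most $1$.

Given $c$, let $i=(a,b)$ have the least cost among the $r^2$ queues. Call the queues $(b,d)$ with $d\ne b$ its *rivals*. Give arrival rate $5\beta$ to $i$ and to its rivals, and rate zero to all other queues.

Allocate the pools $(b,\cdot)$ to $i$, and the pools $(d,\cdot)$ to the rival $(b,d)$. These sets of pools are disjoint, so each of these queues receives rate at least $r\beta>5\beta/\theta$. Diverting a small amount of service to the remaining queues shows that $\lambda\in\theta\mathscr C(\mu)$.

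We claim that if a rival $k$ has $Q_k\ge N$, then $i$ gets no server of pool $k$. Suppose that $i$ gets such a server $j$.

- In the priority form, $j$ was free when the heavier link $(k,j)$ was scanned. All jobs of $k$ had therefore been assigned already, on its other fast links. There are only $N-1$ of those, a contradiction.
- In the matching form, some job of $k$ is unassigned or on a slow link. Moving it to $j$ changes the total weight by at least $(1.4c_k-1.1c_i)\beta/N>0$, again a contradiction.

When $Q_k<2N$, the rival $k$ is served at rate at most $4.1\beta=0.82\lambda_k$. By Lemma 3.1, any stationary distribution has $\pi(Q_k<N)\le C(0.82)^{N/2}$, with $C$ independent of $c$ and $N$. Apart from the rivals' pools, queue $i$ can use only its own pool and pool $(b,b)$. Hence
$$\pi(R_i)\le4.1\beta+1.1\beta rC(0.82)^{N/2}<5\beta$$
for large $N$, contradicting (1). ∎

**Remark 5.3.** Theorems 4.1 and 5.1 hold for every $\mu$ if ties may be broken by a fixed, arbitrarily small perturbation of the link weights. Indeed, put $p_j=\max_ky_k\mu_{kj}$. Changing $x_{ij}$ alternately by $\pm\delta/p_j$ around a cycle of tight links preserves both $u(x)$ and the total at each server. So $x$ can be taken to be supported on a forest. Take $c=y$, and break ties according to the constructed rankings, with the other tight links last. The proofs are otherwise unchanged.

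## Appendix A. Proofs of Lemmas 3.1 and 3.4.

*Proof of Lemma 3.1.* Let $f=\kappa^{Z/2}$ and $R=\sum_{i\in I}R_i$. A Bernoulli variable $\xi$ with mean $p$ satisfies $\mathbb E s^\xi\le e^{p(s-1)}$ for $s>0$. Hence
$$Pf\le f\exp\bigl(\Lambda(\kappa^{1/2}-1)+R(\kappa^{-1/2}-1)\bigr).$$
When $Z<L$, the exponential is at most $\rho:=\exp(-\Lambda(1-\sqrt\kappa)^2)<1$. When $Z\ge L$, the right side is at most $\kappa^{L/2}e^{1/\sqrt\kappa}$. Since $f$ is bounded, stationarity gives
$$(1-\rho)\,\pi(f)\le\kappa^{L/2}e^{1/\sqrt\kappa}.$$
Markov's inequality completes the proof. ∎

*Proof of Lemma 3.4.* The constant $C$ may change from line to line. Call block $h$ *short* in state $q$ if $\max_{i\in B_h}q_i\le K$. In such a state, the hypotheses give $V_h\le C(1+\max_{g<h}V_g)$, where an empty maximum is zero. Multiply $V_2,V_3,\dots$ successively by small positive constants, and decrease $\epsilon$ accordingly. We may then assume that
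$$V_h\le C+\tfrac12\max_{g<h}V_g\qquad\text{whenever block }h\text{ is short}. \tag{9}$$

Put $\mathscr V=\sum_he^{\eta V_h}$. The increments of each $V_h$ are bounded, and $e^v\le1+v+v^2$ for $|v|\le1$. So for small $\eta>0$, there is $\rho<1$ such that $Pe^{\eta V_h}\le\rho e^{\eta V_h}$ whenever block $h$ is not short. When block $h$ is short, (9) gives $Pe^{\eta V_h}\le C\mathscr V^{1/2}$. Summing over $h$,
$$P\mathscr V\le\rho\mathscr V+C\mathscr V^{1/2}.$$
The hypotheses bound $\max_hV_h$ below by a positive multiple of $\|q\|_1$, and above by $C(1+\|q\|_1)$. Thus $\mathscr V$ has the growth required in Definition 2.1, and $P\mathscr V\le\frac{1+\rho}2\mathscr V$ outside a finite set. ∎

## Appendix B. Proof of Theorem 4.5.

Label the shared server $0$.

*Proof of part (a).* Let queue $i$ have $N_i$ private servers, of total rate $p_i$. Choose $\lambda^*>\lambda$ and an allocation $x$ with
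$$\tfrac32\lambda_i^*<p_i+\mu_{i0}x_{i0}\qquad\text{for all }i.$$
Let $I=\{i:p_i\le\lambda_i^*\}$. Every $i\in I$ has $\mu_{i0}>0$. Choose $c$ so that the weights $w_{i0}$ of the shared links are distinct, very close to $1$ for $i\in I$, and below $1/2$ for $i\notin I$.

For $i\notin I$, the function $q_i$ has drift at most $\lambda_i-p_i<0$ when $q_i>K$. We use these queues as singleton blocks in Lemma 3.4, and use $I$, if nonempty, as the last block.

Fix a state in which $q_i>N_i$ for some $i\in I$. We claim that the shared server serves a queue $k\in I$ with $q_k>N_k$. If it does not serve $i$, then $i$ has an unassigned job, so by maximality it serves some $k\in I$. If $q_k\le N_k$, then $k$ has an idle private server $j$. Moving that job of $k$ to $j$ and giving the shared server to $i$ changes the total weight by $w_{kj}+w_{i0}-w_{k0}$. This is positive when the shared weights are close enough to $1$, which proves the claim. It follows that every $l\in I$ with $q_l\ge N_l$ uses all its private servers.

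For $l\in I$, put
$$\gamma_l=\frac{\lambda_l^*}{\lambda_l^*+p_l},\qquad h_l(n)=\gamma_l\min(n,N_l)+(n-N_l)^+.$$
If $q_l<N_l$, the drift of $h_l(q_l)$ is at most $\gamma_l\lambda_l^*$. If $q_l\ge N_l$, an arrival adds at most $1$, and each private completion removes at least $\gamma_l$. These terms contribute at most $\lambda_l^*-\gamma_lp_l=\gamma_l\lambda_l^*$. For $l=k$, a shared completion, counted before the private ones, removes a further $1$.

For $0\le p\le\ell$, we have $(\frac32\ell-p)(\ell+p)-\ell^2=(\ell-p)(\frac12\ell+p)\ge0$. Hence
$$\gamma_l\lambda_l^*\le\tfrac32\lambda_l^*-p_l<\mu_{l0}x_{l0}.$$
The function $V=\sum_{l\in I}h_l(q_l)/\mu_{l0}$ therefore satisfies
$$\Delta V\le\sum_{l\in I}\frac{\gamma_l\lambda_l^*}{\mu_{l0}}-1<0$$
in all the states considered. These include the states with $\max_{i\in I}q_i>K$, so Lemma 3.4 applies. ∎

*Proof of part (b).* Choose $\epsilon\in(0,1/8)$ with $1/\theta<3/2-4\epsilon$, and let $U$ be large. Each queue has arrival rate $\ell=1/U$ and one private server of rate $p=(1-\epsilon)/U$. The shared server has rate $m=1/2-3\epsilon$ for every queue. Dividing it equally shows that $\lambda\in\theta\mathscr C(\mu)$.

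*Two kinds of queues.* Fix the rule, and let queue $U$ be ranked last at the shared server. Consider only states with $q_U\ge2$.

- Call $i<U$ *eager* if queue $U$ never gets the shared server while $q_i\ge1$.
- Call $i<U$ *patient* if queue $U$ never gets the shared server while $q_i\ge2$, and $i$ never gets it while $q_i=1$.

Under a static priority rule, $i$ is eager if its shared link precedes its private link, and patient otherwise. Under the matching form, $i$ is eager if $c_i(m-p)>c_Um$, and patient if $c_i(m-p)<c_Um$. The $c_i$ are distinct, so equality holds for at most one $i$. In either case we can fix a set $I$ of $U-2$ queues, each of which is eager or patient.

*A comparison process.* Generate the chain from independent Bernoulli variables indexed by $t\in\mathbb Z$: arrivals $A_i(t)$, private successes $S_i(t)$, and shared successes $S_0(t)$. Let $Y_i$ be the stationary $\{0,1\}$-valued solution of
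$$Y_i(t+1)=\max\{A_i(t),\ Y_i(t)(1-S_i(t))\}.$$
Then $\mathbb P(Y_i(t)=1)=\ell/(\ell+p-\ell p)\ge1/2$.

Start with $Q_i(0)=1$ for $i<U$, and with $Q_U(0)=n$. Let $\tau$ be the first time that $Q_U<2$. Before $\tau$, a patient queue can empty only in a slot with a private success. By induction, $Q_i(t)\ge Y_i(t)$ for every patient $i$ and all $t\le\tau$.

*Queue $U$ rarely gets the shared server.* Put $T=\lceil\epsilon U\rceil$. Call $i\in I$ *marked* at time $t$ if $Y_i(t-T)=1$ and, in the window $[t-T,t)$, $S_i$ is identically zero while $A_i$ is not. These events are independent across $i$. Each has probability at least $\frac12(1-p)^T(1-(1-\ell)^T)$. As $U\to\infty$, this bound tends to
$$\tfrac12e^{-\epsilon(1-\epsilon)}(1-e^{-\epsilon})>\epsilon(\tfrac12-\epsilon).$$
For large $U$, the expected number of marked queues is thus at least $(\frac12-\epsilon)T$. The sum of $S_0$ over the window has mean $(\frac12-3\epsilon)T$. Let $E_t$ be the event that this sum is at least the number of marked queues. By Hoeffding's inequality, $\mathbb P(E_t)\le2e^{-\delta U}$, where $\delta>0$ depends only on $\epsilon$.

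Suppose that $T\le t<\tau$ and that queue $U$ gets the shared server at time $t$. A marked eager queue received a job during the window and is now empty. A marked patient queue had a job, received another, and now has at most one. Neither had a private success. Every marked queue therefore completed a job at the shared server during the window, so $E_t$ occurs.

*Transience.* It follows that, for $t\le\tau$,
$$Q_U(t)\ge n-T+\sum_{s=0}^{t-1}\bigl(A_U(s)-S_U(s)-\mathbf 1_{E_s}\bigr).$$
The summands form a stationary ergodic sequence that does not depend on $n$. Their mean is at least $\epsilon/U-2e^{-\delta U}$, which is positive for large $U$, uniformly in the rule. The partial sums are therefore almost surely bounded below. For large $n$, this gives $\mathbb P(\tau=\infty)>0$. The chain is irreducible, so it is transient. ∎
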